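# A Short Proof of the Bellman Equation for Controlled Piecewise Deterministic Markov Processes with Finite Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controlled Piecewise Deterministic Markov Processes on a finite time interval, with Poisson jump times and possibly unbounded rewards. For a compact control set, continuous data and a continuous bounding function, Bäuerle and Rieder proved that an optimal stationary relaxed policy exists. They also showed that the relaxed value function is the only continuous solution of the Bellman equation dominated by a multiple of the bounding function. We give a short proof, for which the bounding function need only be locally bounded. It rests on one Picard estimate, one limit in $L^1$ and the choice of a smallest maximizer. It needs no truncation, semicontinuity, fixed point theorem or general theory of Markov Decision Processes. Their theorem on optimal nonrelaxed policies, for an uncontrolled flow or under convexity assumptions, follows in a few lines.

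**Keywords:** Piecewise Deterministic Markov Processes, Bellman Equation, Relaxed Controls, Value Iteration.

**AMS 2020 subject classification:** Primary 90C40, Secondary 60J25, 93E20

## 1 Introduction

A Piecewise Deterministic Markov Process (PDMP) follows an ordinary differential equation which is interrupted by random jumps. We are concerned with maximizing an expected reward over a finite time interval when the jump times are Poisson and both the drift and the post-jump distribution are controlled. Bäuerle and Rieder [3] proved two main theorems on this problem, assuming a compact control set, continuous data and a continuous bounding function. The first characterizes the relaxed value function by the Bellman equation and provides an optimal relaxed policy. The second provides an optimal nonrelaxed policy if the flow is uncontrolled or if convexity assumptions hold. We reprove both, under their original numbers (Theorems 2 and 3), for a bounding function which is only locally bounded.

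Observing the process at its jump times turns the problem into a discrete-time Markov Decision Process (MDP). This reduction goes back to Yushkevich [16]. Relaxed controls come from deterministic control theory [15] and were used for PDMPs by Vermes [14] and Davis [6]. Unbounded costs are treated in [7], and semicontinuous data in [4]. Among later works, [12] carries the method of contracting MDPs over to infinite dimensions, and [1] uses semicontinuous dynamic programming for partially observed processes. Risk-sensitive problems with an uncontrolled flow are studied in [8], and constrained problems in [9]. We know of no shorter proof of the theorems of [3] in the literature.

Our proof differs from that of [3] in two places.

- **Continuity.** In [3] the continuity of the one-stage reward is first shown for bounded integrands. The general case then takes a monotone approximation, generalized dominated convergence and two semicontinuity arguments. Applying the result also requires that $\int v(t,z)Q(dz|x,u)$ be jointly continuous in $(t,x,u)$, which has to be deduced from an assumption for fixed $t$. We write the integrand in calendar time and shift it back in $L^1$. A single use of dominated convergence then replaces all these steps (Lemma 2).
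- **Optimality.** In [3] the dynamic programming operator is made contracting by an exponential weight, Banach's theorem is applied, and a general theorem on MDPs from [4] is referred to. We compare the iterates of the operator directly with the value function by one estimate (Lemma 1). This gives continuity, uniqueness and optimality together.

The individual tools are classical. The estimate is that of Picard iteration, and the monotone iteration is standard in dynamic programming [5]. The weak* view of relaxed controls is found in [15] and [12]. The Cantor set device in Lemma 3 is a known way to construct Borel sections (cf. [10], Chapter I). The proof of Theorem 1 and the two nonrelaxed policies in Theorem 3 follow [3]. Like [3], we take the compactness of the space of relaxed controls from the literature. No result of [3] or [4] is used.

Section 2 describes the model, and Section 3 contains the proofs of the main theorems. In Section 4 we derive nearly optimal nonrelaxed policies without convexity, and an error bound for a portfolio problem.

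## 2 The Piecewise Deterministic Control Model

The state space $E$ is a Borel subset of $\mathbb R^d$, and the control set $\mathcal U$ is a compact metric space. We are given a horizon $T>0$, a jump rate $\lambda>0$, a drift $\mu:E\times\mathcal U\to\mathbb R^d$ and a stochastic kernel $Q$ from $E\times\mathcal U$ to $E$. The reward rate $r:E\times\mathcal U\to\mathbb R$ and the terminal reward $g:E\to\mathbb R$ are measurable. Put $E':=[0,T]\times E$.

Let $A$ be the set of measurable maps $\alpha:\mathbb R_+\to\mathcal U$. For $\alpha\in A$ the equation $dx_s=\mu(x_s,\alpha_s)ds$, $x_0=x$, is assumed to have a unique solution $\phi^\alpha_s(x)\in E$, measurable in $(x,\alpha)$.

A *decision rule* is a measurable map $f:E'\times\mathbb R_+\to\mathcal U$. We write $f(t,x)\in A$ for the control $s\mapsto f(t,x,s)$. A *policy* is a sequence $\pi=(f_0,f_1,\dots)$ of decision rules, and $f^\infty:=(f,f,\dots)$ is called *stationary*.

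A policy and an initial point $(T_0,Z_0)=(t,x)\in E'$ determine the jump times $T_n$ and the post-jump states $Z_n$ as follows. If $T_n\le T$, put $\alpha=f_n(T_n,Z_n)$. Until the next jump, the state at time $T_n+s$ is $X_{T_n+s}=\phi^\alpha_s(Z_n)$ and the control is $\pi_{T_n+s}=\alpha_s$. Given $H_n:=(T_0,Z_0,\dots,T_n,Z_n)$, the pair $(T_{n+1}-T_n,Z_{n+1})$ has the law

$$\lambda e^{-\lambda s}\,Q\big(dz\,|\,\phi^\alpha_s(Z_n),\alpha_s\big)\,ds. \tag{1}$$

What happens after time $T$ is irrelevant. The value of $\pi$ and the value function are

$$V_\pi(t,x):=\mathbb E^\pi_{t,x}\Big[\int_t^T r(X_s,\pi_s)\,ds+g(X_T)\Big],\qquad V:=\sup_\pi V_\pi .$$

Theorem 1 will show that the expectation exists under our assumptions.

## 3 Solution via the embedded Markov Decision Process

Let $\mathbb P(\mathcal U)$ be the space of probability measures on $\mathcal U$ with the weak topology. The set $\mathcal R$ of *relaxed controls* consists of the measurable maps $\alpha:\mathbb R_+\to\mathbb P(\mathcal U)$, identified when they agree almost everywhere. Point masses embed $A$ in $\mathcal R$. As in [3], we assume that for $\alpha\in\mathcal R$ the equation

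$$dx_s=\int\mu(x_s,u)\,\alpha_s(du)\,ds,\qquad x_0=x,$$

also has a unique solution $\phi^\alpha_s(x)\in E$. *Relaxed* decision rules and policies are defined as before, with $\mathbb P(\mathcal U)$ in place of $\mathcal U$.

*Remark 1 (Young topology).* Let $\mathbb L:=L^1(\mathbb R;C(\mathcal U))$. This is the space of functions $h(s,u)$, measurable in $s$ and continuous in $u$, with $\|h\|_1:=\int\max_u|h(s,u)|\,ds<\infty$. Put

$$\langle h,\alpha\rangle:=\int_0^\infty\!\!\int h(s,u)\,\alpha_s(du)\,ds,\qquad\text{so that}\quad|\langle h,\alpha\rangle|\le\|h\|_1 .$$

The Young topology is the coarsest topology on $\mathcal R$ which makes all maps $\langle h,\cdot\rangle$ continuous. We use two standard facts.

(a) $\mathcal R$ is compact and metrizable. This is a form of the Banach–Alaoglu theorem ([15], Chapter IV; [6], Section 43).

(b) The shifts $(\theta_th)(s,u):=h(t+s,u)$ are isometries of $\mathbb L$, and $t\mapsto\theta_th$ is norm continuous for each $h\in\mathbb L$.

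By Fubini's theorem a relaxed decision rule defines a Borel map $E'\to\mathcal R$. Conversely, every such map comes from a relaxed decision rule. Indeed, represent $\alpha_s$ by the weak limit of $n\int_s^{s+1/n}\alpha_\sigma\,d\sigma$ where it exists, and by a fixed point mass elsewhere. This is jointly measurable in $(\alpha,s)$, and it is a version of $\alpha$ by Lebesgue's differentiation theorem.

**Definition 1.** A measurable $b:E\to\mathbb R_+$ is a *bounding function* if there are constants $c_r,c_g,c_Q,c_\phi\ge0$ such that, for all $x\in E$, $u\in\mathcal U$, $\alpha\in\mathcal R$ and $s\in[0,T]$,

$$|r(x,u)|\le c_rb(x),\qquad |g(x)|\le c_gb(x),$$
$$\int b(z)\,Q(dz|x,u)\le c_Qb(x),\qquad b(\phi^\alpha_s(x))\le c_\phi b(x).$$

Note that $b$ may have zeros. The following conditions hold for the rest of the paper. They are those of [3], where $b$ is in addition continuous.

**Standing Assumptions:**

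(i) $\mathcal U$ is compact, and $b$ is a locally bounded bounding function.

(ii) $(s,x,\alpha)\mapsto\phi^\alpha_s(x)$ is continuous on $E'\times\mathcal R$.

(iii) $(x,u)\mapsto\int v(z)\,Q(dz|x,u)$ is continuous whenever $v:E\to\mathbb R$ is continuous and $|v|\le cb$ for some $c\geq 0$.

(iv) $r$ and $g$ are continuous.

Let $\mathbb B_b$ be the set of measurable $v:E'\to\mathbb R$ with $|v(t,x)|\le c\,b(x)$ for some $c\geq 0$, and let $\|v\|$ be the least such $c$. The continuous functions in $\mathbb B_b$ form the set $\mathbb C_b$. These are the same sets as in [3], because the additional weight $e^{\gamma(T-t)}$ used there is bounded above and away from zero.

The embedded MDP has state space $E'$ and action space $\mathcal R$. Its reward and its substochastic transition operator are

$$r'(t,x,\alpha):=e^{-\lambda(T-t)}g\big(\phi^\alpha_{T-t}(x)\big)+\int_0^{T-t}e^{-\lambda s}\int r\big(\phi^\alpha_s(x),u\big)\,\alpha_s(du)\,ds,$$

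$$Pv(t,x,\alpha):=\lambda\int_0^{T-t}e^{-\lambda s}\iint v(t+s,z)\,Q\big(dz\,|\,\phi^\alpha_s(x),u\big)\,\alpha_s(du)\,ds .$$

Put $Lv:=r'+Pv$ and $\mathcal Tv:=\sup_{\alpha\in\mathcal R}Lv(\cdot,\alpha)$. The *Bellman equation* is $v=\mathcal Tv$.

For a relaxed decision rule $f$, we obtain $r_f$, $P_fv$ and $\mathcal T_fv$ by inserting $\alpha=f(t,x)$ into $r'$, $Pv$ and $Lv$. All these operators are monotone in $v$. The total reward of a relaxed policy $\pi=(f_n)$ in the MDP is

$$J_\pi:=\sum_{k=0}^\infty P_{f_0}\cdots P_{f_{k-1}}r_{f_k}. \tag{2}$$

The *relaxed value function* $J$ is the supremum of $J_\pi$ over all relaxed policies. It is denoted by $J^{rel}_\infty$ in [3].

We start with the Picard estimate. Put

$$\kappa:=\lambda c_Qc_\phi,\qquad M:=c_\phi(c_rT+c_g),\qquad K:=Me^{\kappa T},\qquad b_n(t,x):=b(x)\frac{\kappa^n(T-t)^n}{n!}.$$

Since $b$ is locally bounded, $b_n\to0$ locally uniformly.

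**Lemma 1.** *For every relaxed policy $\pi=(f_n)$ the series (2) converges absolutely and $|J_\pi|\le Kb$. Moreover,*

$$\big|\mathcal T_{f_0}\cdots\mathcal T_{f_{n-1}}v-J_\pi\big|\le(K+\|v\|)\,b_n,\qquad v\in\mathbb B_b,\ n\ge1. \tag{3}$$

*Proof.* Definition 1 gives $|r'|\le Mb$ and

$$Pb_n(t,x,\alpha)\le\kappa\, b(x)\int_0^{T-t}\frac{\kappa^n(T-t-s)^n}{n!}\,ds=b_{n+1}(t,x).$$

So the $k$-th term of (2) is at most $Mb_k$ in absolute value, and $|J_\pi|\le Kb$. With $\sigma:=(f_n,f_{n+1},\dots)$ we have $J_\pi=\mathcal T_{f_0}\cdots\mathcal T_{f_{n-1}}J_\sigma$. Hence the difference in (3) equals $P_{f_0}\cdots P_{f_{n-1}}(v-J_\sigma)$, and $|v-J_\sigma|\le(K+\|v\|)b_0$. □

**Theorem 1.** *Under the Standing Assumptions, $V_\pi=J_\pi$ for every nonrelaxed policy $\pi$. In particular $V\le J$.*

*Proof.* Since $T_n\to\infty$ almost surely, the total reward is the sum over $n$ of

$$R_n:=\int_{T_n\wedge T}^{T_{n+1}\wedge T}r(X_s,\pi_s)\,ds+1_{\{T_n\le T<T_{n+1}\}}\,g(X_T).$$

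Suppose first that $r,g\ge0$. By (1), for measurable $v\geq0$ we have on $\{T_n\le T\}$

$$\mathbb E[R_n|H_n]=r_{f_n}(T_n,Z_n),\qquad \mathbb E\big[1_{\{T_{n+1}\le T\}}v(T_{n+1},Z_{n+1})\,\big|\,H_n\big]=P_{f_n}v(T_n,Z_n).$$

Thus $\mathbb E R_n$ is the $n$-th term of (2), and monotone convergence gives $V_\pi=J_\pi$. In general, apply this to $(r^+,g^+)$ and $(r^-,g^-)$. Both values are finite by Lemma 1, so we may subtract them. □

The next lemma is the only place where we take a limit of controls.

**Lemma 2.** *If $v\in\mathbb C_b$, then $Lv$ is continuous on $E'\times\mathcal R$.*

*Proof.* The function

$$w(\tau,z,u):=r(z,u)+\lambda\int v(\tau,z')\,Q(dz'|z,u) \tag{4}$$

is measurable and satisfies $|w|\le c\,b(z)$ for some constant $c$. For each *fixed* $\tau$ it is continuous in $(z,u)$ by (iii) and (iv). Given $(t,x,\alpha)$, define $h\in\mathbb L$ as a function of the calendar time $\tau$ by

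$$h(\tau,u):=1_{(t,T)}(\tau)\,e^{-\lambda(\tau-t)}\,w\big(\tau,\phi^\alpha_{\tau-t}(x),u\big).$$

Then

$$Lv(t,x,\alpha)=e^{-\lambda(T-t)}g\big(\phi^\alpha_{T-t}(x)\big)+\langle\theta_th,\alpha\rangle. \tag{5}$$

The first term is continuous by (ii) and (iv).

Let $(t_n,x_n,\alpha^n)\to(t,x,\alpha)$, and let $h_n$ be the corresponding functions. For every $\tau\ne t$ we have $h_n(\tau,\cdot)\to h(\tau,\cdot)$ uniformly. This follows from (ii), the continuity of $w(\tau,\cdot,\cdot)$ and the compactness of $\mathcal U$. Also, the $h_n$ vanish outside $[0,T]$ and are bounded by $c\,c_\phi\sup_nb(x_n)<\infty$. Dominated convergence gives $\|h_n-h\|_1\to0$. By Remark 1,

$$\big|\langle\theta_{t_n}h_n,\alpha^n\rangle-\langle\theta_th,\alpha^n\rangle\big|\le\|h_n-h\|_1+\|\theta_{t_n}h-\theta_th\|_1\to0 .$$

Finally, $\langle\theta_th,\alpha^n\rangle\to\langle\theta_th,\alpha\rangle$ by the definition of the Young topology. □

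The following fact about maximizers is well known. We include its proof for completeness.

**Lemma 3.** *Let $S$ be a nonempty compact metric space, and let $F:E'\times S\to\mathbb R$ be measurable in the first and continuous in the second argument. Then there is a Borel map $f:E'\to S$ with $F(y,f(y))=\max_SF(y,\cdot)$ for all $y$. If $F$ is continuous, then so is this maximum.*

*Proof.* Every nonempty compact metric space is a continuous image of the Cantor set $\Gamma\subset[0,1]$ (see [13]). So we may assume $S=\Gamma$. Let $f(y)$ be the smallest maximizer. For $a\in[0,1]$ the function $m_a(y):=\max_{\Gamma\cap[0,a]}F(y,\cdot)$ is measurable, because a countable dense subset gives the same supremum. Hence $\{f\le a\}=\{m_a=m_1\}$ is a Borel set. If $F$ is continuous and $y_n\to y$, then $F(y_n,\cdot)\to F(y,\cdot)$ uniformly, and the maxima converge. □

We come to the first main theorem.

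**Theorem 2.** *Under the Standing Assumptions the following holds.*

*a) $J\in\mathbb C_b$, and $J$ is the only fixed point of $\mathcal T$ in $\mathbb C_b$.*

*b) There is a relaxed decision rule $f$ with $J_{f^\infty}=J$. That is, the relaxed control $\pi^*_s=f(T_n,Z_n)(s-T_n)$, $s\in(T_n,T_{n+1}]$, is optimal.*

*c) For all $v\in\mathbb C_b$ and $n\ge1$,*

$$|\mathcal T^nv-J|\le(K+\|v\|)\,b_n. \tag{6}$$

*Proof.* Let $v\in\mathbb C_b$. Then $|\mathcal Tv|\le(M+\kappa T\|v\|)b$. By Lemmas 2 and 3, $\mathcal Tv\in\mathbb C_b$ and $\mathcal Tv=\mathcal T_fv$ for some relaxed decision rule $f$. We call such an $f$ a maximizer of $v$.

By monotonicity, $\mathcal T_{f_0}\cdots\mathcal T_{f_{n-1}}v\le\mathcal T^nv$ for every relaxed policy. Equality holds if each $f_k$ is a maximizer of $\mathcal T^{n-1-k}v$. Taking the supremum over $\pi$ in (3) therefore gives (6).

By (6), $J$ is a locally uniform limit of continuous functions. As $|J|\le Kb$, we get $J\in\mathbb C_b$. It also follows from (6) that every fixed point in $\mathbb C_b$ equals $J$.

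For any relaxed policy we have $J_\pi=\mathcal T_{f_0}J_{(f_1,f_2,\dots)}\le\mathcal TJ$. So a maximizer $f$ of $J$ satisfies $J\le\mathcal TJ=\mathcal T_fJ$. Iterating this inequality and using (3), we find

$$J\le\mathcal T_fJ\le\mathcal T_f^{\,n}J\ \longrightarrow\ J_{f^\infty}\le J. \tag{7}$$

Hence $J=\mathcal TJ=J_{f^\infty}$. □

Note that (7) proves the optimality of $f^\infty$ for *any* relaxed decision rule $f$ with $\mathcal T_fJ\ge J$. This is all we need for the second main theorem. There, convexity of $\mathcal U$ refers to a locally convex space which contains $\mathcal U$ and induces its topology.

**Theorem 3.** *In addition to the Standing Assumptions, suppose that one of the following conditions holds.*

*a) The flow $\phi^\alpha_s(x)=\phi_s(x)$ does not depend on $\alpha$.*

*b) $\mathcal U$ is convex, and for all $(t,x)\in E'$ the map $\mu(x,\cdot)$ is affine and the function*

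$$w(t,x,u):=r(x,u)+\lambda\int J(t,z)\,Q(dz|x,u)$$

*is concave in $u$.*

*Then there is a nonrelaxed decision rule $\bar f$ with $V_{\bar f^\infty}=V=J$. In particular, $V$ is the only fixed point of $\mathcal T$ in $\mathbb C_b$.*

*Proof.* In both cases let $w$ be the function (4) for $v=J$, and let $f$ be a maximizer of $J$. It suffices to find a nonrelaxed rule $\bar f$ such that $f(t,x)$ and $\bar f(t,x)$ generate the same trajectory $(x_s)$ from $x$, and

$$w\big(t+s,x_s,\bar f(t,x,s)\big)\ge\int w(t+s,x_s,u)\,f(t,x,s)(du),\qquad 0\le s\le T-t. \tag{8}$$

Indeed, (5) then gives $\mathcal T_{\bar f}J\ge\mathcal T_fJ=J$. By (7) and Theorem 1, $J=V_{\bar f^\infty}\le V\le J$.

a) By Lemma 3 there is a measurable $u^*:E'\to\mathcal U$ which maximizes $w(t,x,\cdot)$. Put $\bar f(t,x,s):=u^*(t+s,\phi_s(x))$ for $s\le T-t$, and use a fixed action afterwards. Then (8) holds.

b) Each $p\in\mathbb P(\mathcal U)$ has a barycenter $\bar p\in\mathcal U$. It depends continuously on $p$, and Jensen's inequality holds for continuous concave functions (see [11]). Let $\bar f(t,x,s)$ be the barycenter of $f(t,x,s)$. Since $\mu(x,\cdot)$ is affine, the two controls give the same trajectory (see Remark 2). Then (8) is Jensen's inequality. □

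*Remark 2.* In case b) we used $\phi^\alpha=\phi^{\bar\alpha}$, where $\bar\alpha_s$ is the barycenter of $\alpha_s$. If $\mu(x,\cdot)$ is continuous, as it is in finite dimensions, the two differential equations coincide. They also coincide if every $\alpha_s$ has finite support.

In general, choose measurable maps $q_n:\mathcal U\to\mathcal U$ with finite range which converge uniformly to the identity, and put $\alpha^n_s:=\alpha_s\circ q_n^{-1}$. Then $\alpha^n_s\to\alpha_s$ and $\bar\alpha^n_s\to\bar\alpha_s$ for every $s$. By dominated convergence both sequences converge in $\mathcal R$. So (ii) carries the identity $\phi^{\alpha^n}=\phi^{\bar\alpha^n}$ on $[0,T]$ over to the limit.

## 4 Applications

We record two consequences of Section 3.

### 4.1 Nearly Optimal Nonrelaxed Policies

The chattering lemma states that $A$ is dense in $\mathcal R$ ([15], Chapter IV). By Lemma 2, the supremum defining $\mathcal Tv$ may therefore be restricted to $A$ when $v\in\mathbb C_b$. A standard argument now shows that the extra conditions in Theorem 3 are not needed for the equality of the values.

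**Theorem 4.** *Under the Standing Assumptions, $V=J$. For every $\varepsilon>0$ there is a nonrelaxed decision rule $f$ with $V_{f^\infty}\ge V-\varepsilon$ on $E'$.*

*Proof.* Choose $a^1,a^2,\ldots\in A$ dense in $\mathcal R$, and put $\delta:=\varepsilon e^{-\lambda T}$. Let $f(t,x):=a^k$, where $k$ is the first index with $LJ(t,x,a^k)>J(t,x)-\delta$. By Lemma 2 and Theorem 2 such an index exists and $f$ is measurable. Thus $\mathcal T_fJ\ge J-\delta$.

As in Lemma 1 we have $P_f^{\,k}1\le(\lambda T)^k/k!$, so that

$$\mathcal T_f^{\,n}J\ge J-\delta\sum_{k<n}P_f^{\,k}1\ge J-\varepsilon .$$

Letting $n\to\infty$ gives $J-\varepsilon\le V_{f^\infty}\le V\le J$, by (3) and Theorem 1. □

### 4.2 Value Iteration for a Terminal Wealth Problem

Consider the market of [2] and [3], with interest rate $\rho$ and $\ell$ stocks with drifts $\mu_1,\dots,\mu_\ell$. The relative price jumps have a law $Q_Y$ on $(-1,\infty)^\ell$ with $m:=\int\sum_k|y_k|\,Q_Y(dy)<\infty$. The state $x\in(0,\infty)$ is the wealth, and the control is a vector of fractions $u\ge0$ with $\sum_ku_k\le1$. The drift is $x\big(\rho+\sum_ku_k(\mu_k-\rho)\big)$, and a jump takes $x$ to $x(1+u\cdot y)$. We have $r=0$, and $g\ge0$ is a concave utility function, so that $g(x)\le c_g(1+x)$ for some $c_g$.

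Put $\eta:=\max(0,\rho,\mu_1,\dots,\mu_\ell)$. Then $b(x)=1+x$ is a bounding function with $c_Q=1+m$ and $c_\phi=e^{\eta T}$. The flow is $\phi^\alpha_s(x)=x\exp\langle h_s,\alpha\rangle$, where

$$h_s(\tau,u):=1_{[0,s]}(\tau)\Big(\rho+\sum_ku_k(\mu_k-\rho)\Big).$$

Since $s\mapsto h_s$ is continuous in $\mathbb L$, (ii) holds. Dominated convergence gives (iii), and (iv) is clear.

With $\kappa=\lambda(1+m)e^{\eta T}$, Theorems 2 and 4 show that value iteration started at zero satisfies

$$|\mathcal T^n0(t,x)-V(t,x)|\le c_g\,e^{(\eta+\kappa)T}(1+x)\,\frac{\kappa^n(T-t)^n}{n!}.$$

## References

1. Bäuerle, N. and Lange, D.: Optimal control of partially observable piecewise deterministic Markov processes. arXiv:1706.09142 (2017)
2. Bäuerle, N. and Rieder, U.: MDP algorithms for portfolio optimization problems in pure jump markets. Finance Stoch. **13** (2009) 591–611
3. Bäuerle, N. and Rieder, U.: Optimal control of piecewise deterministic Markov processes with finite time horizon. In: Piunovskiy, A.B. (ed.), Modern Trends in Controlled Stochastic Processes. Luniver Press, 2010
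4. Bäuerle, N. and Rieder, U.: Markov Decision Processes with Applications to Finance. Springer, Heidelberg, 2011
5. Bertsekas, D.P. and Shreve, S.E.: Stochastic Optimal Control. Academic Press, New York, 1978
6. Davis, M.H.A.: Markov Models and Optimization. Chapman & Hall, London, 1993
7. Forwick, L., Schäl, M. and Schmitz, M.: Piecewise deterministic Markov control processes with feedback controls and unbounded costs. Acta Appl. Math. **82** (2004) 239–267
8. Guo, X. and Zhang, Y.: On risk-sensitive piecewise deterministic Markov decision processes. arXiv:1706.02570 (2017)
9. Huang, Y. and Guo, X.: Multiconstrained finite-horizon piecewise deterministic Markov decision processes with unbounded transition rates. Math. Oper. Res. **45** (2020) 641–659
10. Parthasarathy, K.R.: Probability Measures on Metric Spaces. Academic Press, New York, 1967
11. Phelps, R.R.: Lectures on Choquet's Theorem, 2nd ed. Springer, Berlin, 2001
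12. Renault, V., Thieullen, M. and Trélat, E.: Optimal control of infinite-dimensional piecewise deterministic Markov processes and application to the control of neuronal dynamics via Optogenetics. arXiv:1607.05574 (2016)
13. Schoenfeld, A.H.: Continuous surjections from Cantor sets to compact metric spaces. Proc. Amer. Math. Soc. **46** (1974) 141–142
14. Vermes, D.: Optimal control of piecewise deterministic Markov process. Stochastics **14** (1985) 165–207
15. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York, 1972
16. Yushkevich, A.A.: On reducing a jump controllable Markov model to a model with discrete time. Theory Probab. Appl. **25** (1980) 58–69
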